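# OPTIMAL CONDITIONING OF QUASI-NEWTON METHODS WITHOUT PROJECTIONS OVER A WHOLE RUN

Claude

*Autonomous unpublished manuscript*

The optimal conditioning theorem for Lukšan's quasi-Newton updates is extended from one update to a run of updates, without restart, in which his condition for positive definiteness holds at each step. An explicit value of the free parameter is given for which the product of the condition numbers of the updates is at most the cube of the least product attainable in hindsight from the same steps and gradient differences. Over arbitrary data of this kind, no rule using only the current step has an exponent below 3. The one-step optimal value admits no finite exponent, even on strongly convex functions.

## 1. INTRODUCTION

Davidon [2] introduced quasi-Newton methods which minimize a strictly convex quadratic function in finitely many iterations without exact line searches. Lukšan [8] removed the projection matrix from these methods and wrote their iteration as

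$$
x^+=x-\rho Hg,\qquad u^+=\beta u-\alpha v,\qquad H^+=H+\frac1\beta\left(vv^T-\varphi\,u^+(u^+)^T\right).\tag{1.1}
$$

Here $g$ is the gradient of the objective function $F$, the matrix $H$ is symmetric positive definite of order $n\ge2$, and $d=x^+-x$, $y=g^+-g$, $v=d-Hy$. The iteration starts with $u=Hg$. We keep the notation

$$
\alpha=u^Ty,\quad \beta=v^Ty,\quad \gamma=u^TH^{-1}d,\quad \delta=v^TH^{-1}d,
$$
$$
\varepsilon=u^TH^{-1}u,\quad \sigma=u^TH^{-1}v,\quad \tau=v^TH^{-1}v,\quad \omega=\varepsilon\tau-\sigma^2,
$$

and, when $\omega>0$,

$$
\begin{bmatrix}c&b\\ b&a\end{bmatrix}=
\begin{bmatrix}\gamma&\delta\\ \alpha&\beta\end{bmatrix}
\begin{bmatrix}\varepsilon&\sigma\\ \sigma&\tau\end{bmatrix}^{-1}
\begin{bmatrix}\gamma&\alpha\\ \delta&\beta\end{bmatrix}.
$$

A step is called *regular* if $\omega>0$ and $b>0$. This is the condition $B+D>0$ of [8].

For positive definite matrices $X,Y$ put

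$$
K(X,Y)=\frac{\max(1,\lambda_{\max}(X^{-1}Y))}{\min(1,\lambda_{\min}(X^{-1}Y))}.
$$

If $n\ge3$, then $K(H,H^+)$ is the usual condition number of $H^{-1/2}H^+H^{-1/2}$. The main result of [8], its Theorem 2.2, states that in a regular step with $\beta\ne0$ the number $K(H,H^+)$ is minimized by a value which can be written as

$$
\varphi=\max\left(0,\frac{\delta-\beta c/a}{\omega b}\right).\tag{1.2}
$$

Other results on optimal updates also concern a single step. Schnabel [9] optimizes over the convex class, Dennis and Wolkowicz [3] use another measure of conditioning, and Kumada, Marumo and Takeda [7] optimize the pair $(d,y)$ in a BFGS update. Jiang, Jin and Mokhtari [6] do make a comparison in hindsight, but it concerns secant residuals and a fixed comparison matrix.

In this paper we study the problem solved by (1.2) over any number $N$ of regular steps. It has two natural forms, which coincide for $N=1$. The first is to minimize $K(H_0,H_N)$, and Section 2 solves it exactly. The second is to minimize

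$$
\prod_{k=0}^{N-1}K(H_k,H_{k+1}).\tag{1.3}
$$

This product measures the total change of the metric and bounds every $K(H_i,H_j)$ with $i,j\le N$. Our main result, Theorem 3.1, replaces $c/a$ in (1.2) by another explicit number. The product (1.3) is then at most the cube of its minimum over all parameter sequences, for every $n$, every $N$ and every objective function. Section 4 shows that (1.2) satisfies no such bound with any exponent, and that the exponent 3 is optimal among rules without memory.

In these comparisons all parameter sequences are applied to the same pairs $(d_k,y_k)$. The pairs may be those produced by the method itself.

The method of proof comes from the online problem of chasing lines, studied by Friedman and Linial [5]. Bienkowski et al. [1] obtained the ratio 3 for Euclidean lines and proved it optimal in a class of memoryless algorithms. The idea of moving past the nearest point, the potential equal to $\sqrt3$ times a distance, and the idea of our lower bound are taken from that work. Their theorems do not apply here, because our lines are geodesics of a curved space and $\ln K$ is not a Riemannian distance.

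## 2. ANALYSIS OF A RUN OF UPDATES

Write $\ell=\frac12\ln K$. The number $K(X,Y)$ is the least ratio $M/m$ such that $0<m\le1\le M$ and $mX\preceq Y\preceq MX$. Hence $\ell$ is a metric, and it is invariant under congruence.

For $u\neq0$, the *pencil* $\mathcal P(H,u)$ is the set of positive definite matrices which differ from $H$ by a multiple of $uu^T$. Its members are

$$
H(t)=H+(e^{2t}-1)\,uu^T/\varepsilon,\qquad t\in\mathbb R.
$$

They satisfy $\det H(t)=e^{2t}\det H$ and $\ell(H(t),H(t'))=|t-t'|$.

Let $\mathcal V=\operatorname{span}(u,v)$. An *admissible update* is a symmetric positive definite matrix $H^+$ such that $H^+y=d$ and the range of $H^+-H$ lies in $\mathcal V$. This definition also covers the case $\beta=0$.

**Lemma 2.1.**

(a) Let $\omega>0$. An admissible update exists if and only if $b>0$. In that case $u^+\ne0$, and the admissible updates form a pencil with the vector $u^+$. For each $q>0$, exactly one of them satisfies $\det H^+=q\det H$. If $\beta\ne0$, it is given by (1.1) with

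$$
\varphi=(\delta-\beta q)/(\omega b).\tag{2.1}
$$

(b) Replacing $H$ by another member of $\mathcal P(H,u)$ changes neither $\mathcal V$, nor $u^+$, nor the set of admissible updates, nor the regularity of the step.

**Proof.** (a) A linear change of variables replaces $d,u,y,H$ by $Td,Tu,T^{-T}y,THT^T$ and preserves all our scalars. We may therefore use *normal coordinates*, in which $H=I$, $u=\sqrt\varepsilon\,e_1$ and $\mathcal V=\operatorname{span}(e_1,e_2)$.

Since $d-y\in\mathcal V$, the vectors $d,y$ differ only in their first two components, which we denote by $\bar d,\bar y\in\mathbb R^2$. Then

$$
a=\|\bar y\|^2,\quad b=\bar y^T\bar d,\quad c=\|\bar d\|^2,\quad \beta=b-a,\quad\delta=c-b,\quad\delta-\beta=\tau>0.
$$

The admissible updates are the matrices $X\oplus I$ with $X\succ0$ and $X\bar y=\bar d$. We omit the identity block from now on. As $\bar d\ne\bar y$, such a matrix can exist only if $b>0$.

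Conversely, let $b>0$, and let $\bar y_\perp$ be $\bar y$ rotated by a right angle. The admissible updates are exactly

$$
X(s)=\left(\bar d\bar d^T+e^{2s}\bar y_\perp\bar y_\perp^T\right)/b,\qquad s\in\mathbb R,\tag{2.2}
$$

and $q=\det X(s)=e^{2s}$. The vector $u^+$ lies in $\mathcal V$ and is orthogonal to $\bar y$. It is nonzero because $(\alpha,\beta)\ne(0,0)$. Thus (2.2) is a pencil with the vector $u^+$. Moreover,

$$
\det(X(s)-I)=q-\frac{c+qa}{b}+1=-\frac{\delta-\beta q}{b}.\tag{2.3}
$$

For $\beta\ne0$, formula (1.1) runs through all symmetric solutions of $X\bar y=\bar d$, and it gives $\det(X-I)=-\varphi\omega$. This proves (2.1).

(b) Adding $r\,uu^T$ to $H$ replaces $v$ by $v-r\alpha u$ and $\beta$ by $\beta-r\alpha^2$. So $\mathcal V$ and $u^+$ are unchanged. The added matrix has its range in $\mathcal V$, so the admissible updates are unchanged too. By (a), regularity means that $\dim\mathcal V=2$ and an admissible update exists. □

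Let $H_0$, $u_0$ and arbitrary pairs $(d_k,y_k)$, $0\le k<N$, be given. A *run* is a sequence $H_0,\dots,H_N$ in which every step is regular, every update is admissible, and the vectors $u_k$ follow (1.1). Induction with Lemma 2.1 gives the following result.

**Theorem 2.1.** Let $H_0,\dots,H_N$ be a run, and put $\mathcal P_k=\mathcal P(H_k,u_k)$. The runs with the same $u_0$ and the same pairs which start in $\mathcal P_0$ are exactly the sequences with $\tilde H_k\in\mathcal P_k$ for all $k$. They all have the same vectors $u_k$. A further pair gives a regular step either for all of them or for none.

Thus, for given pairs, the validity of $B+D>0$ does not depend on the earlier parameters. This is an analogue, without any line search assumption, of the invariance behind Dixon's theorem [4]. It settles the first form of our problem.

**Theorem 2.2.** Let $H_0,\dots,H_N$ be a run.

(a) The function $K(H_0,\cdot)$ has a minimizer $H_k^*$ on each $\mathcal P_k$, which can be determined from the first $k$ pairs. The sequence $H_k^*$ is a run. For all $k$ simultaneously, it minimizes $K(H_0,\tilde H_k)$ over the runs from $H_0,u_0$ with these pairs.

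(b) Suppose that $F$ is a strictly convex quadratic function, $u_0=H_0g_0$, and $d_k=-\rho_kH_kg_k$ with $\rho_k\ne0$. Then $H_k^*$ minimizes $K(H_0,X)$ over all symmetric positive definite $X$ such that $Xy_j=d_j$ for all $j<k$.

**Proof.** (a) The pencil $\mathcal P_k$ is isometric to the real line. By the triangle inequality, $\ell(H_0,\cdot)$ is continuous on it and tends to infinity at both ends. The rest follows from Theorem 2.1.

(b) We may take $H_0=I$. Let $G$ be the Hessian, $\mathcal D_k=\operatorname{span}(d_0,\dots,d_{k-1})$ and $\mathcal E_k=\mathcal D_k+\mathbb Ru_k$. We show by induction that

- $\dim\mathcal D_k=k$;
- $H_ky_j=d_j$ and $u_k^Ty_j=0$ for $j<k$;
- $\mathcal E_k$ contains $g_0,\dots,g_k$ and the range of $H_k-I$.

These statements hold for $k=0$. If they hold for $k$, then $v_k^Ty_j=d_k^Ty_j-y_k^Td_j=0$ for $j<k$, which gives the second statement for $k+1$.

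Further, $d_k\in\mathcal E_k$, and $d_k\notin\mathcal D_k$ because $v_k\ne0$. Hence $\mathcal D_{k+1}=\mathcal E_k$ has dimension $k+1$, and $\alpha_k$ is a nonzero multiple of $u_k^TGu_k$. It follows that $\mathcal V_k=\operatorname{span}(u_k,u_{k+1})\subset\mathcal E_{k+1}$. The identity $y_k=d_k-v_k-(H_k-I)y_k$ completes the induction.

Now let $X$ be as in the statement. Let $\Pi$ be the orthogonal projector onto $\mathcal E_k$, and put $\tilde X=\Pi X\Pi+I-\Pi$. Then $\tilde X\succ0$, $K(I,\tilde X)\le K(I,X)$ and $\tilde Xy_j=d_j$ for $j<k$. The range of $\tilde X-H_k$ lies in $\mathcal E_k$ and is orthogonal to the independent vectors $y_0,\dots,y_{k-1}\in\mathcal E_k$. So it lies in $\mathbb Ru_k$, and $\tilde X\in\mathcal P_k$. □

## 3. CHOICE OF THE PARAMETER

We turn to the product (1.3). For a regular step define

$$
\kappa=1-\frac{2\alpha\gamma}{\varepsilon b},\qquad
\chi=\operatorname{sgn}(a\gamma^2-c\alpha^2),\qquad
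\zeta=\chi\max(-1,\min(1,\kappa)),
$$

with $\operatorname{sgn}0=0$. The new rule selects the admissible update with determinant ratio $q$, where

$$
q^\circ=\frac ca\exp\left(\zeta\sqrt{2\left(1-\frac{b^2}{ac}\right)}\right),\qquad
q=\begin{cases}q^\circ&\text{if }\delta\ge\beta q^\circ,\\ \delta/\beta&\text{otherwise.}\end{cases}\tag{3.1}
$$

In the second case, the affine function $\delta-\beta q$ is positive at $q=1$ and negative at $q=q^\circ$. Therefore $\beta\ne0$, and $\delta/\beta$ lies strictly between $1$ and $q^\circ$. The rule is thus defined in every regular step. For $\beta\ne0$ it is (1.1) with

$$
\varphi=\max\left(0,\frac{\delta-\beta q^\circ}{\omega b}\right).\tag{3.2}
$$

We analyse one step in normal coordinates. Let $\lambda_1\le\lambda_2$ be the eigenvalues of the $2\times2$ matrix $H(t)^{-1}X(s)$, and put $\Delta(t,s)=\frac12\ln(\lambda_2/\lambda_1)$. Then

$$
\ell(H(t),X(s))\ge\Delta(t,s),\quad\text{with equality if }\lambda_1\le1\le\lambda_2.\tag{3.3}
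$$

Put

$$
a(t)=e^{2t}\bar y_1^2+\bar y_2^2,\qquad c(t)=e^{-2t}\bar d_1^2+\bar d_2^2,
$$

and define $h(t)\ge0$ and $z(t)$ by

$$
\cosh h(t)=\frac{\sqrt{a(t)c(t)}}b,\qquad z(t)=t+\frac12\ln\frac{c(t)}{a(t)}.
$$

Then $q^\circ=e^{2s^\circ}$, where

$$
s^\circ=z(0)+\frac{\zeta}{\sqrt2}\tanh h(0).
$$

**Lemma 3.1.** For all $t,s$,

$$
\cosh\Delta(t,s)=\cosh h(t)\,\cosh(s-z(t)).\tag{3.4}
$$

Further, $|z'|\le1$ and

$$
z'=\frac{\kappa}{\cosh^2h},\qquad (h')^2+\frac{\kappa^2}{\cosh^2h}=1,\tag{3.5}
$$

the last identity holding wherever $h>0$. If $\chi t\le0$, then $h(t)\ge h(0)$. If $\chi\ne0$, then $h$ has at most one zero.

**Proof.** By (2.2),

$$
\lambda_1+\lambda_2=\frac{c(t)+e^{2(s-t)}a(t)}b,\qquad\lambda_1\lambda_2=e^{2(s-t)}.
$$

Dividing the sum by $2\sqrt{\lambda_1\lambda_2}$ gives (3.4).

We have $b=\bar d_1\bar y_1+\bar d_2\bar y_2$ and $\kappa b=\bar d_2\bar y_2-\bar d_1\bar y_1$. Differentiation gives

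$$
z'=\frac{\bar d_2^2\bar y_2^2-\bar d_1^2\bar y_1^2}{a(t)c(t)}=\frac\kappa{\cosh^2h}.
$$

By Lagrange's identity, $\sinh h=|w|$, where

$$
w(t)=(e^t\bar y_1\bar d_2-e^{-t}\bar y_2\bar d_1)/b.
$$

This function satisfies $(w')^2-w^2=1-\kappa^2$. The second identity in (3.5) follows, as do $|\kappa|\le\cosh h$ and $|z'|\le1$.

Finally, $w^2$ is convex, and its derivative at zero is $2(c\alpha^2-a\gamma^2)/(\varepsilon b^2)$. Hence $w(t)^2\ge w(0)^2$ when $\chi t\le0$. If $\chi\ne0$, then $w$ is not identically zero, so it has at most one zero. □

Formula (3.4) is the hyperbolic Pythagorean theorem. We need three of its consequences.

**Lemma 3.2.** Let $h,\Delta\ge0$ and $\cosh\Delta=\cosh h\cosh r$. Then

(a) $\sqrt3\,\Delta\ge\sqrt2\,h+|r|$;

(b) $\Delta\le\sqrt{3/2}\,h$ if $|r|\le(\tanh h)/\sqrt2$;

(c) for fixed $h$, $\Delta$ is a 1-Lipschitz function of $r$.

**Proof.** The function $p\mapsto\cosh\sqrt p$ is convex, and $\cosh\Delta$ is the mean of $\cosh(h+r)$ and $\cosh(h-r)$. Thus $\Delta^2\ge h^2+r^2$, and the Cauchy–Schwarz inequality gives (a).

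For (b) it suffices to take $r=(\tanh h)/\sqrt2$. Differentiation with respect to $h>0$ gives

$$
\Delta'\sinh\Delta=\sinh h\cosh r+r'\cosh h\sinh r.
$$

Since $\sinh^2\Delta=\sinh^2h\cosh^2r+\sinh^2r$, we obtain

$$
\Delta'\le\sqrt{1+(r'\cosh h)^2}\le\sqrt{3/2}.
$$

As $\Delta=0$ for $h=0$, this proves (b).

For (c), the case $h=0$ is clear. Otherwise $|\partial\Delta/\partial r|=\cosh h\,|\sinh r|/\sinh\Delta\le1$, because $\sinh^2\Delta=\cosh^2h\sinh^2r+\sinh^2h$. □

The next lemma explains the choice of $\zeta$.

**Lemma 3.3.** For all $t,s$ and $\nu=\pm1$,

$$
\Delta(0,s^\circ)+\sqrt3\,\nu(s^\circ-s)\le3\Delta(t,s)+\sqrt3\,|t|.\tag{3.6}
$$

**Proof.** Put $\psi(h)=h+\nu\zeta\tanh h$ and $J(t)=|t|+\nu(z(t)-z(0))$. Then $0\le\psi(h)\le2h$, and $J\ge0$ because $|z'|\le1$. We first prove

$$
\psi(h(0))/\sqrt2\le J(t)+\sqrt2\,h(t).\tag{3.7}
$$

For $\chi t\le0$ this follows from $h(t)\ge h(0)$.

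Otherwise write $t=\chi p$ with $p>0$, and put $m=\nu\chi\kappa$. Then $\nu\zeta=\max(-1,\min(1,m))$. Except at one point at most,

$$
\frac{dJ}{dp}=1+\frac m{\cosh^2h},\qquad
\left|\frac{d\psi(h)}{dp}\right|=|h'|\left(1+\frac{\nu\zeta}{\cosh^2h}\right).
$$

We claim that the second quantity does not exceed the first. For $m\ge-1$ this follows from $\nu\zeta\le m$ and $|h'|\le1$. For $m<-1$, take the scalar product of the unit vectors $(|h'|,|m|/\cosh h)$ and $(\tanh h,1/\cosh h)$. It gives

$$
|h'|\tanh^2h\le|h'|\tanh h\le1-\frac{|m|}{\cosh^2h},
$$

which is the claim. Integration yields $\psi(h(0))\le J(t)+\psi(h(t))\le J(t)+2h(t)$. Since $J\ge0$, this implies (3.7).

Applying Lemma 3.2(b), then (3.7), and then Lemma 3.2(a), we get

$$
\begin{aligned}
\frac{\Delta(0,s^\circ)}{\sqrt3}+\nu(s^\circ-s)
&\le\frac{\psi(h(0))}{\sqrt2}+\nu(z(0)-s)\\
&\le|t|+\nu(z(t)-s)+\sqrt2\,h(t)\\
&\le|t|+\sqrt3\,\Delta(t,s).\qquad\square
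\end{aligned}
$$

**Theorem 3.1.** Let $H_0,\dots,H_N$ be a run generated by (3.1). Let $\tilde H_0,\dots,\tilde H_N$ be any run with the same $u_0$, the same pairs, and $\tilde H_0\in\mathcal P(H_0,u_0)$. Then

$$
K(H_N,\tilde H_N)^{\sqrt3}\prod_{k=0}^{N-1}K(H_k,H_{k+1})
\le K(H_0,\tilde H_0)^{\sqrt3}\left(\prod_{k=0}^{N-1}K(\tilde H_k,\tilde H_{k+1})\right)^3.\tag{3.8}
$$

In particular, (1.3) is at most the cube of its minimum over all runs from $H_0,u_0$ with these pairs. Moreover, in every step,

$$
K(H,H^+)\le K_*^{\sqrt{3/2}},\tag{3.9}
$$

where $K_*$ is the least value of $K(H,\cdot)$ over the admissible updates.

**Proof.** Consider one step, and write $H^+=X(s^*)$. By Theorem 2.1, the other run moves from some $H(t)$ to some $X(s)$. Put $\tilde\ell=\ell(H(t),X(s))$. We show that

$$
\ell(H,H^+)+\sqrt3\,\nu(s^*-s)\le3\tilde\ell+\sqrt3\,|t|,\qquad\nu=\pm1.\tag{3.10}
$$

The distances between the two runs before and after the step are $|t|$ and $|s^*-s|$. So summing (3.10) over the steps, with the appropriate signs, gives (3.8).

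Let $\delta\ge\beta q^\circ$. Then $s^*=s^\circ$, and (2.3) and (3.3) give $\ell(H,H^+)=\Delta(0,s^\circ)$. Thus (3.10) follows from (3.6) and (3.3).

Now let $\delta<\beta q^\circ$. Then $s^*$ lies strictly between $0$ and $s^\circ$. By (2.3), the eigenvalues of $X(s^*)$ are $1$ and $e^{2s^*}$, so

$$
\ell(H,H^+)=\Delta(0,s^*)=|s^*|.
$$

Put $\nu_0=\operatorname{sgn}s^*$. There are two cases.

(a) Let $\nu=\nu_0$. Replacing $s^\circ$ by $s^*$ on the left of (3.6) raises the first term by at most $|s^\circ-s^*|$, by Lemma 3.2(c). It lowers the second term by $\sqrt3\,|s^\circ-s^*|$. Hence (3.10) holds.

(b) Let $\nu=-\nu_0$. For the eigenvalues of $H(t)^{-1}X(s)$, the two numbers $\frac12\nu_0\ln\lambda_i$ are at most $\tilde\ell$, and their sum is $\nu_0(s-t)$. Let $\xi$ be the smaller one. The Rayleigh quotient

$$
\frac{\bar y^TX(s)\bar y}{\bar y^TH(t)\bar y}=\frac ba\cdot\frac a{a(t)}
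$$

lies between $\lambda_1$ and $\lambda_2$. Its first factor is a Rayleigh quotient of $X(s^*)$, so it lies between $1$ and $e^{2s^*}$. Its second factor lies between $1$ and $e^{-2t}$. Therefore $\xi\le|s^*|+\frac12(|t|-\nu_0t)$, and

$$
\begin{aligned}
\sqrt3\,\nu_0(s-t)&\le\sqrt3(\tilde\ell+\xi)\le(\sqrt3+1)\tilde\ell+(\sqrt3-1)\xi\\
&\le3\tilde\ell+(\sqrt3-1)|s^*|+\sqrt3(|t|-\nu_0t).
\end{aligned}
$$

This rearranges to (3.10).

It remains to prove (3.9). By (3.3) and (3.4), $\frac12\ln K_*\ge h(0)$. If $s^*$ lies in the closed interval with ends $z(0)$ and $s^\circ$, Lemma 3.2(b) gives (3.9). Otherwise the second case of (3.1) occurs, and $c/a$ and $q^\circ$ lie on the same side of $\delta/\beta$. Then both (1.2) and (3.2) give $\varphi=0$, so $K(H,H^+)=K_*$ by [8, Theorem 2.2]. □

Since (3.1) uses only the current step, Theorem 3.1 applies equally to every block of consecutive steps of a run.

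## 4. THE RELATION TO OTHER CHOICES OF THE PARAMETER

The first five values of $\varphi$ in Table 1 of [8] correspond to

$$
q=\frac ba,\quad\frac cb,\quad\frac{b+c}{a+b},\quad1,\quad\frac ca.\tag{4.1}
$$

The first three are the analogues of the DFP, BFGS and Hoshino updates. The rule (1.2) agrees with the fifth when $2ac>b(a+c)$.

**Theorem 4.1.** Fix the rule (1.2) or one of the rules (4.1). For every sufficiently large $N$ there are a smooth function $F$ with $\nabla^2F=I+O(1/N)$ uniformly on $\mathbb R^n$, initial data with $u_0=H_0g_0$, and steplengths satisfying

$$
0.99\,g^Td\le F^+-F\le0.01\,g^Td,
$$

such that (1.1) makes $N$ regular steps with

$$
\prod_{k=0}^{N-1}K(H_k,H_{k+1})\ge e^{\sqrt N/20}.
$$

Another run with the same initial data and the same pairs has product at most 2.

**Proof.** It suffices to take $n=2$, since further variables can be added through a sum of squares. We first construct the data and then the function. Put

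$$
\theta=\frac1{3\sqrt N},\qquad \mu_k=1+(-1)^k\frac{\theta^2}{100},\qquad y_k=\mu_kd_k.
$$

We maintain two properties:

- $\mu_{k-1}H_k$ has the eigenvalue $1$ along $d_{k-1}$, and its other eigenvalue $\Lambda_k$ lies in $[1.1,1.3]$;
- the lines spanned by $d_{k-1}$ and $H_kg_k$ make the angle $\theta$.

To start, take a fictitious vector $d_{-1}=e_1$, the value $\Lambda_0=1.2$, and a suitable $g_0$.

*The update.* For $k\ge1$ we have $u_k\ne0$ and $u_k^Ty_{k-1}=0$, whereas

$$
v_k^Ty_{k-1}=(\mu_{k-1}-\mu_k)d_k^Td_{k-1}\ne0.
$$

For $k=0$, the vector $u_0$ is parallel to $d_0$, which is not an eigenvector of $H_0$. In both cases $\mathcal V=\mathbb R^2$ and $b=y_k^Td_k>0$, so the step is regular. With $m=\mu_k/\mu_{k-1}$, $S=\sin^2\theta$ and $W=(\Lambda_k-1)^2/\Lambda_k$, we have

$$
\frac ab=m\bigl(1+(\Lambda_k-1)S\bigr),\qquad
\frac cb=\frac{1-(1-\Lambda_k^{-1})S}{m},\qquad
\frac{ac}{b^2}=1+WS(1-S).
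$$

For large $N$ it follows that $\beta=b-a<0$ and

$$
\frac{2ac-b(a+c)}{b^2}=W\theta^2+O(\theta^4)>0.
$$

So $q$ is one of the values (4.1), and

$$
|\ln q|\le|\ln(a/b)|+|\ln(c/b)|\le0.6\,\theta^2+2|\ln m|.
$$

Since $\Lambda_{k+1}=m^2q\Lambda_k$, we get $|\ln(\Lambda_{k+1}/\Lambda_k)|\le0.7\,\theta^2$. The total change over $N$ steps is at most $0.7/9<\ln(1.3/1.2)$. The first property is therefore preserved.

*The steplength.* The matrix $H_{k+1}$ does not depend on $\rho_k$. The angle $\eta$ between $g_k$ and $H_kg_k$ satisfies

$$
\tan\eta=\frac{(\Lambda_k-1)\tan\theta}{\Lambda_k+\tan^2\theta}.
$$

In a suitable orthonormal basis with first vector along $H_kg_k$,

$$
g_k=\|g_k\|(\cos\eta,\sin\eta),\qquad g_{k+1}=\|g_k\|(\xi\cos\eta,\sin\eta).
$$

Each $\xi<1$ corresponds to a positive steplength. Choose $\xi=\Lambda_{k+1}\tan\eta/\tan\theta$, which lies in $(0,0.3]$. This preserves the second property, and for large $N$ it gives $\|g_{k+1}\|\le\|g_k\|/3$.

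*The function.* Place the origin so that $x_N=g_N$. Then

$$
x_k-g_k=\sum_{j=k}^{N-1}(y_j-d_j)=O(\theta^2\|g_k\|).
$$

The balls with centres $x_k$ and radii $\|x_k\|/4$ are therefore disjoint. Let $\Omega$ be a fixed smooth function, supported in the unit ball and equal to 1 near zero. Put

$$
F(x)=\frac12\|x\|^2+\sum_{k=0}^N(g_k-x_k)^T(x-x_k)\,\Omega\!\left(\frac{4(x-x_k)}{\|x_k\|}\right).
$$

Then $\nabla F(x_k)=g_k$ and $\nabla^2F=I+O(\theta^2)$. In each step $(F^+-F)/g^Td=(1+\xi)/2+O(\theta^2)$, so the steplength condition holds.

*The products.* By (3.3) and (3.4), $\ln K(H_k,H_{k+1})\ge2h$, where $\sinh^2h=WS(1-S)$. As $\sqrt W>0.095$, the sum of these logarithms exceeds $\sqrt N/20$ for large $N$.

On the other hand, the matrices $\tilde H_{k+1}=I/\mu_k$ are admissible, because $\mathcal V=\mathbb R^2$. Their run has product at most $1.2\exp(0.03N\theta^2)<2$. □

On the same pairs, the rule (3.1) gives a product of at most 8.

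We next consider arbitrary rules. A rule *without memory* selects an admissible update as a function of $H,u,d,y$. A rule *with memory* may also use all earlier data. A rule has *exponent* $R$ if, for all $H_0,u_0$ and all finite sequences of pairs admitting a run, its product (1.3) is at most the $R$-th power of the product of any run with those data.

**Theorem 4.2.** In every dimension $n\ge2$, a rule without memory cannot have an exponent $R<3$. A rule with memory cannot have an exponent $R<\sqrt2$.

**Proof.** Let a rule without memory have exponent $R$. For $\tilde H\in\mathcal P(H,u)$ define

$$
V(H,u,\tilde H)=\sup\sum_k\left(\ell(H_k,H_{k+1})-R\,\ell(\tilde H_k,\tilde H_{k+1})\right).
$$

Here $H_k$ follows the rule from $H,u$. The supremum is over all finite sequences of pairs admitting a run, including the empty one, and over all runs $\tilde H_k$ from $\tilde H,u$.

By Theorem 2.1, the first matrix of the second run can be replaced by $H$. The triangle inequality then gives $0\le V\le R\,\ell(H,\tilde H)$. Also, for each regular step and each admissible $\tilde H^+$,

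$$
V(H,u,\tilde H)\ge\ell(H,H^+)-R\,\ell(\tilde H,\tilde H^+)+V(H^+,u^+,\tilde H^+).\tag{4.2}
$$

Let $\Gamma\in[0,R]$ be the lower limit of $V/\ell(H,\tilde H)$, over all triples, as $\ell(H,\tilde H)\downarrow0$. Take a sequence of triples attaining it. Describe each of them in coordinates in which

$$
\tilde H=I,\qquad u\parallel e_2,\qquad H=I+(e^{2L}-1)e_2e_2^T,
$$

where $L\ne0$ and $L\to0$. The coordinates serve only for description, and no invariance of the rule is assumed.

Fix $0<\theta<\pi/4$, and present the pair $y=e_1\cos\theta+e_2\sin\theta$, $d=e^{L^2}y$. The step is regular. Its admissible updates have the leading blocks

$$
Y(p)=e^{L^2}\left(yy^T+e^{2pL}y_\perp y_\perp^T\right),\qquad p\in\mathbb R.
$$

We have $\ell(I,Y(0))=L^2/2$ and $\ell(Y(p),Y(p'))=|L||p-p'|$. For bounded $p$,

$$
H^{-1/2}Y(p)H^{-1/2}=I+2L\left(p\,y_\perp y_\perp^T-e_2e_2^T\right)+O(L^2).
$$

The matrix in parentheses has trace $p-1$ and determinant $-p\sin^2\theta$. Consequently

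$$
\ell(H,Y(p))\ge|L|(f(p)+o(1)),\qquad f(p)=\sqrt{1+p^2-2p\cos2\theta},
$$

with asymptotic equality when $p\ge0$.

By (4.2) with $\tilde H^+=Y(0)$, we have $\ell(H,H^+)=O(|L|)$. So the values of $p$ selected by the rule are bounded, and we may assume that they converge to a limit $p$. Dividing the same inequality by $|L|$ gives, in the limit,

$$
\Gamma\ge f(p)+\Gamma|p|.\tag{4.3}
$$

Next apply (4.2) to the triple $(H,u,H)$, for which $V=0$, with the same pair and $\tilde H^+=Y(p')$. The rule makes the same choice, so

$$
Rf(p')\ge f(p)+\Gamma|p'-p|\qquad(p'\ge0).\tag{4.4}
$$

Write $p=\cos2\theta-r\sin2\theta$ and $p'=\cos2\theta+r'\sin2\theta$, with $r'\ge0$. Then (4.3) and (4.4) imply

$$
\Gamma(r+\tan\theta)\ge\sqrt{1+r^2},\qquad
R\sqrt{1+r'^2}\ge\sqrt{1+r^2}+\Gamma|r+r'|.
$$

Taking $r'=0$ shows that $|r|\le R$. Let $\theta\to0$ along a sequence on which $r$ converges. The limit satisfies $r>0$ and $\Gamma\ge\sqrt{1+r^2}/r$. With $r'=1/(2r)$ we obtain

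$$
R\ge\sqrt{(1+r^2)(4+r^{-2})}\ge3.
$$

For a rule with memory, let $V$ depend also on the history leading to $H$, and take the lower limit over all histories. The bound $V\ge0$ and (4.2) remain valid. The bound $V\le R\,\ell$ holds for the empty history, so $\Gamma\le R$.

The derivation of (4.3) is unchanged. Since $f(p)>0$ and $f(p)\ge1-|p|$, it gives $\Gamma\ge1$. Inequality (4.4) holds, possibly with another $p$, when the pair is presented as the first step of a run. Take $\theta=\pi/8$, and let $p'$ be whichever of $0$ and $\sqrt2$ is farther from $p$. Then $f(p')=1$, while both $f(p)$ and $|p'-p|$ are at least $1/\sqrt2$. Hence $R\ge\sqrt2$. □

## 5. IMPLEMENTATION OF THE NEW RULE

The inner products needed in (3.1) are already available in Algorithm 6.1 of [8]. One update proceeds as follows.

**Algorithm 5.1.**

*Step 1:* Set $\omega:=\varepsilon\tau-\sigma^2$. If $\omega=0$, end the run.

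*Step 2:* Set $a:=(\beta^2+(\beta\sigma-\alpha\tau)^2/\omega)/\tau$, $b:=a+\beta$ and $c:=b+\delta$. If $b\le0$, end the run.

*Step 3:* Compute $\zeta$, $q^\circ$ and $q$ as in (3.1).

*Step 4:* If $\beta\ne0$, update $H$ and $u$ by (1.1) with the value (3.2). If $\beta=0$, set $u^+:=-\alpha v$ and take the admissible update (2.2) with $e^{2s}=q$.

For $\beta\neq0$, the additional work compared with (1.2) is a fixed number of scalar operations, and no additional vector is stored. Since $\varphi\ge0$, the hypotheses of the product form in [8, Theorem 4.1] are also satisfied. When a run ends, the method may be restarted as in [8], and Theorem 3.1 applies to each run separately.

## 6. CONCLUSION

For given pairs, the class (1.1) offers a fixed pencil of matrices at each regular step, whatever parameters were used before. Conditioning relative to $H_0$ can therefore be optimized exactly at all steps at once. For the product of the condition numbers, the rule (3.1) has exponent 3, which is optimal without memory, whereas the one-step optimal rule has no finite exponent. The price in a single step is bounded by (3.9).

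These results concern conditioning in exact arithmetic. They do not assert faster convergence of the iterates, and no numerical experiments were made. The best exponent for rules with memory lies between $\sqrt2$ and $3$ and is not determined here.
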